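# Denoising at fixed noise: the onset of bursting in strongly coupled networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Electrical coupling can restore bursting in a population of cells, each of which is too noisy to burst alone. We study how the silent phase of such a population ends when the noise per cell is held fixed and the number of cells $n$ is at least of the order of the slow timescale $\epsilon^{-1}$. Each cell has a generic fold, its own slow variable, dissipative gating variables, additive noise, and nonlinearities with bounded derivatives. The cells are coupled through voltage only, on an arbitrary weighted graph. We assume that the coupling strength times the algebraic connectivity exceeds one constant and that the gating noise is below another. Neither constant depends on $n$, so expanders of bounded degree are covered at fixed coupling.

We prove that the network passes the fold like one scalar cell with noise variance $O(1/n)$. The parameters of this cell are determined by clamping the mean voltage of the network. Consequently, the onset time is asymptotically Tracy–Widom distributed, with Dyson index proportional to $n\epsilon$. Noise also displaces the fold, by a term proportional to the total effective resistance of the graph and by a gating term that coupling does not remove. An example on lattices shows that small effective resistance cannot replace the assumption on algebraic connectivity.

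## 1. Introduction

Isolated pancreatic $\beta$-cells fire irregularly, while the same cells joined by gap junctions burst. Sherman, Rinzel and Keizer [SRK, SR] attributed this to a pooling of fluctuations: the cluster should behave as one large and much quieter cell. The effect is most visible in the silent phase. There the cell drifts along a branch of rest states toward a fold, and noise threatens to start the next burst too early.

Medvedev and Zhuravytska [MZ1, MZ2] made this picture quantitative. For a fixed, strongly coupled network in saddle-node normal form, they showed that the exponent of the escape time in the limit of vanishing noise is $n$ times that of one cell. Their linear analysis singled out two favorable properties of the graph, large algebraic connectivity and small total effective resistance. They also pointed out that coupling through voltage alone need not reduce the variance of the individual cells.

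The physiological question concerns a different limit, in which the noise in each cell stays fixed and the population grows. A positive fraction of the cells is then far from rest at every moment, so a local normal form does not apply. On a sparse graph there is no mean-field equation either.

In this paper we determine how the silent phase ends in this limit. We assume that the coupling strength times the algebraic connectivity is large and that the gating noise is small, both independently of $n$ and $\epsilon$. For $n$ at least of order $\epsilon^{-1}$, Theorem 3.1 identifies the effective cell and gives the limit law of the onset time. Theorem 3.2 shows that the total effective resistance governs the displacement of the fold caused by voltage noise. Theorem 3.3 gives lattice networks with arbitrarily small resistance term whose silent phase collapses. Thus the two graph invariants of [MZ1] have different roles.

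Earlier rigorous work on noisy networks includes the small-noise theory of rings [BFG], mean-square bounds on the distance to synchrony [TSP], and mean-field limits for all-to-all coupling [BFO, LP]. Formal reductions of collective escape on graphs appear in [IK]. Slow passage of a single noisy system through a fold is studied in [BG, HB, BBZ]. For the scalar normal form, the Tracy–Widom law follows quickly from the work of Ramírez, Rider and Virág [RRV], and we claim no novelty for that step. Our contribution is the reduction, uniformly over graphs, of a non-gradient system with $n$ slow variables and non-vanishing noise to that normal form. It combines partial contraction [WS], Poisson equation correctors [PV], and Gaussian concentration.

Section 2 describes the model and Section 3 states the results. Section 4 studies the network with its mean voltage clamped. Section 5 shows that the free network stays close to the clamped one. The passage through the fold is analyzed in Section 6 and lattices are treated in Section 7. Section 8 discusses the scope of the results.

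## 2. The model

### 2.1. The single cell

A cell has fast variables $x=(v,w)\in\mathbb R\times\mathbb R^{d-1}$, the voltage and the gating variables, and a slow variable $y\in\mathbb R$:

$$\dot x=f(x,y)+\Sigma\dot W,\qquad \dot y=\epsilon h(x,y).\tag{2.1}$$

Here $f=(f^v,f^w)$, $\Sigma=\operatorname{diag}(\sigma_1,\Sigma_2)$, and $\sigma^2:=\sigma_1^2+|\Sigma_2|^2>0$. We make two global assumptions.

**(B)** The functions $f$ and $h$ are smooth, their derivatives of each positive order are bounded, and $h$ is bounded.

**(G)** The symmetric part of $D_wf^w$ is everywhere at most $-\kappa_0<0$.

Conductance-based models, such as Chay's model [Ch] used in [MZ1], satisfy (B) and (G) after their nonlinearities are suitably modified outside a bounded region.

By (G), the equation $f^w(u,w,y)=0$ has a unique solution $w_\infty(u,y)$. Let $I_0(u,y)$ and $h_0(u,y)$ be the values of $f^v$ and $h$ at $(u,w_\infty(u,y),y)$. The next two assumptions describe the silent phase.

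**(EQ)** There is a continuous curve $(x_0(s),y_0(s))$, $0\le s\le s_0$, ending at the origin, on which $f=0$ and $y_0'=h$. For $s<s_0$, the matrix $A(s)=D_xf(x_0(s),y_0(s))$ is Hurwitz and $v_0(s)<0$.

**(SN)** The matrix $A=D_xf(0,0)$ has a simple zero eigenvalue, and its other eigenvalues have negative real parts. Moreover,

$$a_0=\tfrac12\partial_u^2I_0(0,0)>0,\qquad b_0=\partial_yI_0(0,0)\,h(0,0)>0 .$$

The left and right null vectors of $A$ are $(1,\eta)$ and $(1,w')$, where $\eta^{\mathsf T}=-A_{vw}A_{ww}^{-1}$ and $w'=-A_{ww}^{-1}A_{wv}$. Put

$$\gamma_0=1+\eta\cdot w',\qquad S_0=\sigma_1^2+|\Sigma_2^{\mathsf T}\eta|^2 .$$

The derivative of $\det(\lambda-A)$ at $\lambda=0$ equals $\gamma_0\det(-A_{ww})$. Hence $\gamma_0>0$.

### 2.2. The coupled network

Let $L$ be the Laplacian of a connected undirected weighted graph on $n\ge2$ vertices. Set $J=\operatorname{diag}(1,0,\dots,0)$ and $\mathcal L=gL\otimes J$. The network is

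$$\dot X=F(X,Y)-\mathcal LX+\Sigma\dot W,\qquad \dot Y=\epsilon H(X,Y).\tag{2.2}$$

Here $F$, $H$ and $\Sigma$ act cell by cell, and the cells receive independent noises. Every cell starts at $(x_0(0),y_0(0))$. Let $u$ and $\bar y$ be the averages of the $v_i$ and the $y_i$. For a small threshold $r>0$, the *onset time* is

$$\tau=\inf\{t:\ u(t)\ge r\}.$$

All norms and inner products of network vectors are normalized:

$$\|X\|_p^p=\frac1n\sum_i|x_i|^p,\qquad \langle X,X'\rangle=\frac1n\sum_i x_i\cdot x_i' .$$

### 2.3. The graph

Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $L$, and let $L^+$ be its pseudoinverse. The algebraic connectivity is $\mathfrak a=\lambda_2$. The total effective resistance is $\mathcal R=n\sum_{j\ge2}\lambda_j^{-1}$. Define

$$\delta^2=\frac1{g\mathfrak a}+|\Sigma_2|^2,\qquad \nu=\frac{\sigma_1^2}{g}\max_iL^+_{ii}+|\Sigma_2|^2 .$$

We have $\mathcal R/n^2\le\max_iL_{ii}^+\le1/\mathfrak a$. The first two quantities coincide on vertex-transitive graphs. All three are comparable on expanders of bounded degree.

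**Example 2.1.** For the random graphs of degree $4$ considered in [MZ1], Friedman's theorem [Fr] gives $\mathfrak a\ge4-2\sqrt3-o(1)$ with high probability. Together with McKay's law [Mc], it gives $\mathcal R/n^2\to3/8$ in probability. A fixed $g$ therefore makes $1/(g\mathfrak a)$ small for all large $n$.

## 3. The onset of bursting

For $0<\beta\le\infty$, let $\Lambda(\beta)$ be the lowest eigenvalue of the stochastic Airy operator

$$-\frac{d^2}{dx^2}+x+\frac2{\sqrt\beta}\,b'(x)\tag{3.1}$$

on $[0,\infty)$ with the Dirichlet condition, where $b'$ is white noise. The Tracy–Widom variable is $TW_\beta=-\Lambda(\beta)$ [RRV]. For $\beta=\infty$, $\Lambda$ is the constant $2.338\ldots$

**Theorem 3.1.** *Assume (B), (G), (EQ) and (SN), and fix $\sigma_0,C_0>0$. For every sufficiently small $r>0$ there is $\delta_0>0$ with the following property. To each network with $\sigma_1\le\sigma_0$ and $\delta\le\delta_0$ correspond numbers $s_*,y_*,h_*,a_*,b_*,\gamma_*,S_*$, defined in Section 4 and independent of $\epsilon$, such that:*

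*(i) As $\delta\to0$, uniformly over graphs,*
$$(s_*,h_*,a_*,b_*,\gamma_*)\to(s_0,h(0,0),a_0,b_0,\gamma_0),\qquad S_*=S_0+o(\sigma^2).$$

*(ii) Put*
$$T=\Big(\frac{\gamma_*^2}{a_*b_*\epsilon}\Big)^{1/3},\qquad \beta=\frac{4b_*\gamma_*^2}{a_*S_*}\,n\epsilon .\tag{3.2}$$
*Along any sequence of such networks with $\epsilon\to0$, $\sigma^2\le C_0n\epsilon$ and $\beta\to\beta_\infty\in(0,\infty]$,*
$$\frac{\tau-s_*/\epsilon}{T}\ \Longrightarrow\ -TW_{\beta_\infty}.$$
*Moreover, $\bar y(\tau)=y_*+h_*(\epsilon\tau-s_*)+o(\epsilon^{2/3})$ in probability.*

The proof shows that, near the onset, the deviation $z$ of the mean voltage from its fold value follows the scalar equation

$$\gamma_*\dot z=a_*z^2+b_*(\epsilon t-s_*)+\sqrt{S_*/n}\;\dot W .$$

By [RRV, Theorem 1.3], $\ln\mathbb P(TW_\beta>x)\sim-\frac23\beta x^{3/2}$ as $x\to\infty$. So in the limit law, the exponent for a premature onset is proportional to $n$. This is a fixed-noise counterpart of the escape time estimate in [MZ1].

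The next theorem locates the fold of the network. Let $\mathsf H$ be the Hessian in $x$ of $f^v+\eta\cdot f^w$ at the origin. Let $\Pi$ solve $A_{ww}\Pi+\Pi A_{ww}^{\mathsf T}+\Sigma_2\Sigma_2^{\mathsf T}=0$.

**Theorem 3.2.** *For the networks of Theorem 3.1, uniformly over graphs,*

$$\partial_yI_0(0,0)\,y_*=-\frac{\mathsf H_{vv}}4\,\frac{\sigma_1^2\mathcal R}{gn^2}-\frac12\operatorname{Tr}(\mathsf H_{ww}\Pi)+O(\delta^{1/3}\nu).\tag{3.3}$$

The second term depends on neither $g$ nor the graph. Thus partial coupling leaves a deterministic bias, while the gating contribution to the effective noise variance is still divided by $n$.

The assumption on $g\mathfrak a$ cannot be replaced by smallness of $\mathcal R/(gn^2)$.

**Theorem 3.3.** *Let $d=1$, $f(v,y)=y-\Phi'(v)$ and $h\equiv1$ satisfy (B), (EQ) and (SN), with $\Phi(v)-v^2/2$ bounded. Suppose that $\Phi(v)-y_0(0)v$ attains its global minimum at a single nondegenerate point $v_+>r$. Let the graph be the discrete torus of dimension $m$ with unit conductances. For every $g>0$ and every sufficiently small fixed $\sigma_1>0$ there is $t_0<\infty$ such that*
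$$\mathbb P(\tau\le t_0)\to1\qquad\text{as } n\to\infty,\ \epsilon\to0 .$$

An example is a potential with a generic shoulder at $0$ and a single well to its right, with $y_0(0)$ close to $0$. For $m\ge3$ the ratio $\mathcal R/n^2$ is bounded, so $\mathcal R/(gn^2)$ can be made arbitrarily small. Nevertheless the silent phase lasts a time $O(1)$ instead of a time of order $\epsilon^{-1}$.

## 4. The voltage clamp

In Sections 4–6, $K$ denotes constants that depend only on the cell. Positive constants $C,c,\kappa$ may also depend on $\sigma_0$, $C_0$ and a small number $r_1$ fixed in Section 6. They do not depend on the network, $\epsilon$, $r$ or $\delta_0$. We choose $r_1$, $r$, $\delta_0$ and $\epsilon$ small, in this order. Note that $\nu\le C\delta^2$.

Let $e=\mathbf 1\otimes(1,0)$ and $PX=X-\langle e,X\rangle e$. Then $X=ue+Z$ with $Z=PX$. Write $\mu=(u,Y)$, $\|\mu\|_p=|u|+\|Y\|_p$, and $I(\mu,Z)=\langle e,F\rangle$. The fast equations become

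$$du=I(\mu,Z)\,dt+\sigma_1n^{-1/2}dB,\tag{4.1}$$
$$dZ=[PF(ue+Z,Y)-\mathcal LZ]\,dt+P\Sigma\,dW.\tag{4.2}$$

The scalar Brownian motion $B$ is independent of $P\Sigma W$. Equation (4.2) with $\mu$ held fixed is the *clamped network*.

### 4.1. Contraction

Call $\mathcal A(t)$ *admissible* if it is block diagonal, with blocks in the closed convex hull of the range of $D_xf$. Both derivatives and difference quotients of $F$ in $X$ are admissible.

**Lemma 4.1.** *If $\delta$ is small and $\mathcal A$ is admissible, then the propagator $U$ of $\dot E=(P\mathcal A-\mathcal L)E$ on the range of $P$ satisfies*
$$\|U(t,t')E\|_p\le Ke^{-\kappa(t-t')}\|E\|_p,\qquad \tfrac43\le p\le4 .$$

*Proof.* The operator $e^{-tgL}(\mathrm{Id}-n^{-1}\mathbf 1\mathbf 1^{\mathsf T})$ has norm $e^{-g\mathfrak at}$ for $p=2$, and at most $2$ for $p=1,\infty$. By interpolation, its norm is at most $2e^{-g\mathfrak at/2}$ in the stated range. The gating block contracts in each cell at rate $\kappa_0$.

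Take $t'=0$ and $\kappa=\kappa_0/2$. Let $m_v$ and $m_w$ be the suprema of $e^{\kappa t}\|E^v\|_p$ and $e^{\kappa t}\|E^w\|_p$ over a finite interval. Variation of constants gives
$$m_v\le2\|E(0)\|_p+\frac K{g\mathfrak a}(m_v+m_w),\qquad m_w\le\|E(0)\|_p+Km_v .$$
For large $g\mathfrak a$ the claim follows. $\square$

Call a smooth map $G$ of $(\mu,Z)$, or of $\mu$, *regular* if

$$\|D^jG[k_1,\dots,k_j]\|_p\le C\prod_i\|k_i\|_{p_i}\tag{4.3}$$

whenever $1\le j\le3$, $1/p=\sum1/p_i$, and $p,p_i\in[\frac43,4]$. Scalars are regarded as constant vectors. By Hölder's inequality, $F$, $H$ and $I$ are regular, and so is $\langle k,H\rangle$ when $\|k\|_4\le C$. Compositions of regular maps are regular. A direction with zero $\mu$-component is called *vertical*.

**Lemma 4.2.** *The clamped flow $(\mu,Z)\mapsto Z_t(\mu,Z)$ is regular, uniformly in $t\ge0$ and in the noise path. If one of the directions is vertical, (4.3) holds with an additional factor $e^{-\kappa t}$. For two-sided noise there is a stationary solution $Z^*(t;\mu)$, which is regular in $\mu$ with the same constants.*

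*Proof.* Each derivative of the flow solves the equation of Lemma 4.1 with a forcing term. For a first derivative, the forcing is bounded by the $\mu$-component of the direction. For a higher derivative, the initial value is zero and the forcing is a sum of terms $PD^jF[\dots]$, $j\ge2$, evaluated on lower derivatives. Induction and Hölder's inequality give the bounds, with a smaller $\kappa$.

By Lemma 4.1, the solutions started from $0$ at time $-N$ converge as $N\to\infty$. For fixed $n$, their derivatives of each order are bounded uniformly in $N$, so the derivatives converge too. $\square$

We write $X^*=ue+Z^*$ and $\bar G(\mu)=\mathbb E\,G(\mu,Z^*(0;\mu))$. If $G$ is regular, so is $\bar G$. The function $\bar I$ is the steady-state current–voltage relation of the network.

### 4.2. The fold of the network

Call $\mu=(u,y\mathbf 1)$ *synchronous*, and for such $\mu$ put $X_\infty(\mu)=\mathbf 1\otimes(u,w_\infty(u,y))$.

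**Lemma 4.3.** *For synchronous $\mu$ we have $X^*=X_\infty+Z^{\rm lin}+Z'$. Here $Z^{\rm lin}$ is centered Gaussian, $\mathbb E|Z_i^{\rm lin}|^2\le C\nu$ for every $i$, and $\mathbb E\|Z'\|_4^j\le C_j\nu^j$ for every $j$. At $\mu=0$,*

$$\frac1n\sum_i\operatorname{cov}Z_i^{\rm lin}=\frac{\sigma_1^2\mathcal R}{2gn^2}J+\operatorname{diag}(0,\Pi)+O(\delta^2\nu).\tag{4.4}$$

*Proof.* Let $Z^{\rm lin}$ be the stationary solution of (4.2) linearized at $X_\infty$. In this proof, $A$ and $\Pi$ refer to that point. Expand in an orthonormal eigenbasis $(\psi_j)$ of $L$. The modes are independent, and the first has covariance $\operatorname{diag}(0,\Pi)$.

For $j\ge2$, the covariance $\Omega$ solves the Lyapunov equation for $A-g\lambda_jJ$. Its three blocks give
$$|\Omega_{wv}|\le\frac{K(\Omega_{vv}+|\Omega_{ww}|)}{g\lambda_j},\qquad \Omega_{ww}=\Pi+O(|\Omega_{wv}|),$$
$$\Omega_{vv}=\frac{\sigma_1^2+O(\Omega_{vv}+|\Omega_{wv}|)}{2g\lambda_j}.$$
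Hence
$$\Omega=\frac{\sigma_1^2}{2g\lambda_j}J+\operatorname{diag}(0,\Pi)+O\Big(\delta^2\Big(\frac{\sigma_1^2}{g\lambda_j}+|\Sigma_2|^2\Big)\Big).$$
Sum with weights $\psi_j(i)^2$ and use $\sum_{j\ge2}\psi_j(i)^2/\lambda_j=L_{ii}^+$. This proves the claims about $Z^{\rm lin}$.

The remainder $Z'$ solves the equation of Lemma 4.1 with forcing of $\|\cdot\|_4$-norm at most $K\|Z^{\rm lin}\|_8^2$. This gives its moments. $\square$

It follows that $|\bar I-I_0|+\|\bar H-h_0\mathbf 1\|_4\le C\nu$ on the synchronous plane. Both $\bar I$ and $I_0$ have bounded third derivatives there. By interpolation, their first derivatives in that plane differ by $O(\nu^{2/3})$ and their second derivatives by $O(\nu^{1/3})$.

**Lemma 4.4.** *There are $s_*=s_0+O(\nu^{2/3})$ and a curve $\mu^\circ(s)=(u^\circ,Y^\circ)$, $0\le s\le s_*$, with*
$$\bar I(\mu^\circ)=0,\qquad dY^\circ/ds=\bar H(\mu^\circ),\qquad Y^\circ(0)=Y(0).$$
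*It lies within $C\nu^{2/3}$ of the single-cell branch in $\|\cdot\|_4$. Its endpoint $\mu_*=(u_*,Y_*)$ satisfies $\|\mu_*\|_4\le C\nu^{2/3}$. Moreover,*
$$\lambda(s):=-\partial_u\bar I(\mu^\circ(s))\asymp\sqrt{s_*-s},\qquad \|d\mu^\circ/ds\|_4\le K/\lambda,$$
*and $u_*-u^\circ\asymp\lambda$ near $s_*$.*

*Proof.* Consider the desingularized flow
$$\frac{d\mu}{d\theta}=\big(D_Y\bar I[\bar H],\ -\partial_u\bar I\,\bar H\big),\qquad \frac{ds}{d\theta}=-\partial_u\bar I .$$
It preserves $\bar I$, and its vector field is bounded and Lipschitz in $\|\cdot\|_4$. The branch in (EQ) is an orbit of the same flow built from $I_0$ and $h_0$. That orbit reaches the origin at a finite $\theta_0$, with velocity $(b_0,0)$.

Start the network flow at the zero of $\bar I(\cdot,Y(0))$ that lies within $O(\nu)$ of $v_0(0)$. By Gronwall's inequality, the two orbits stay $O(\nu^{2/3})$ apart for $\theta\le\theta_0+1$. Near $\theta_0$, the derivative $d\lambda/d\theta$ is close to $-2a_0b_0$ and $du/d\theta$ is close to $b_0$. So the first zero of $\lambda$ is simple and occurs at $\theta_0+O(\nu^{2/3})$. Reparametrizing by $s$ gives the claims. $\square$

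We define

$$y_*=\langle\mathbf 1,Y_*\rangle,\quad h_*=\langle\mathbf 1,\bar H(\mu_*)\rangle,\quad a_*=\tfrac12\partial_u^2\bar I(\mu_*),\quad b_*=D_Y\bar I[\bar H](\mu_*).$$

*Proof of Theorem 3.2.* In the stationary clamped network, $\mathbb Ef^w(x_i^*,y_i)=0$. Thus $\bar I$ is the expected cell average of $\tilde f=f^v+\eta\cdot f^w$. At the origin, $\tilde f=0$, $D_x\tilde f=0$ and $\partial_y\tilde f=\partial_yI_0$.

Take $Z^{\rm lin}$ at $\mu=0$. By Lemmas 4.2–4.4, the pair $(X^*(0;\mu_*),Y_*)$ differs from $(Z^{\rm lin},0)$ by $O(\nu^{2/3})$ in $\|\cdot\|_4$, in every moment. Taylor's formula gives
$$0=\bar I(\mu_*)=\partial_yI_0(0,0)\,y_*+\frac1{2n}\sum_i\operatorname{Tr}(\mathsf H\operatorname{cov}Z_i^{\rm lin})+O(\nu^{7/6}).$$
Now insert (4.4) and use $\nu^{1/6}\le C\delta^{1/3}$. $\square$

### 4.3. Effective capacitance and effective noise

For a regular scalar function $G$, define the corrector
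$$\phi_G(\mu,Z)=\int_0^\infty\big(\mathbb E\,G(\mu,Z_t(\mu,Z))-\bar G(\mu)\big)\,dt .$$
Then $\bar\phi_G=0$, and the generator of the clamped network maps $\phi_G$ to $\bar G-G$.

**Lemma 4.5.** *For $\mu$ in a bounded set, $\phi_G$ and its first two derivatives, in directions of unit $\|\cdot\|_4$-norm, are bounded by $C(1+\|Z\|_4)$. If $k$ is vertical, then*
$$|D\phi_G[k]|\le C\|k\|_{4/3},\qquad |D^2\phi_G[k,k']|\le C\min\{\|k\|_2\|k'\|_4,\ \|k\|_4\|k'\|_2\}.$$

*Proof.* Put $G_t=\mathbb EG(\mu,Z_t)$. The bounds for vertical $k$ follow by integrating those of Lemma 4.2 in $t$. For the others, use stationarity to write
$$G_t(\mu,Z)-\bar G(\mu)=\mathbb E\int_0^1DG_t\big(\mu,Z^*+\theta(Z-Z^*)\big)[Z-Z^*]\,d\theta,$$
where $Z^*=Z^*(0;\mu)$. After at most two differentiations, every term has a vertical argument and contains $Z-Z^*$ at most once. Each term is therefore at most $Ce^{-\kappa t}(1+\|Z\|_4)$. $\square$

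Write $\phi=\phi_I$ and let $\nabla\phi$ be its gradient in $Z$. By duality, $\|\nabla\phi\|_4\le K$. Define

$$\gamma(\mu)=1-\overline{\partial_u\phi}(\mu),\qquad \Gamma=\|\Sigma^{\mathsf T}\nabla\phi\|_2^2,$$
$$\gamma_*=\gamma(\mu_*),\qquad S_*=\sigma_1^2+\bar\Gamma(\mu_*).$$

Call a scalar function *tame* if, for $\mu,\mu'$ in a bounded set,
$$|G(\mu,Z)-G(\mu',Z')|\le C\|Z-Z'\|_2+C(1+\|Z\|_4)\|\mu-\mu'\|_4 .$$
The average of a tame function is Lipschitz in $\|\cdot\|_4$ on bounded sets. If $G$ is regular, then $G$, $\phi_G$ and $\partial_u\phi_G$ are tame. So is $\Gamma/\sigma^2$, because $D\Gamma[k]=2D^2\phi[P\Sigma\Sigma^{\mathsf T}\nabla\phi,k]$.

*Proof of Theorem 3.1(i).* Only $\gamma_*$ and $S_*$ remain. Write $\|\mathcal A-A\|_2^2=n^{-1}\sum_i|\mathcal A_i-A|^2$. Let $\mathcal A=D_XF$ along a clamped trajectory, and let $E=U(t,0)k$ with $k$ vertical. The cell average of $E$ has the form $(0,\alpha)$. Up to errors $O(\|\mathcal A-A\|_2\|E\|_2)$,
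$$\dot\alpha=A_{ww}\alpha,\qquad \langle e,\mathcal AE\rangle=A_{vw}\alpha .$$
Since $D\phi[k]=\mathbb E\int_0^\infty\langle e,\mathcal AE\rangle\,dt$, we obtain
$$\mathbb E\|\nabla\phi(\mu_*,Z^*)-\mathbf 1\otimes(0,\eta)\|_2\le C\delta .$$
This gives the claim about $S_*$.

Let $\Theta_0=\mathbf 1\otimes(0,w')$. The second $u$-derivative of $Z^*$ is bounded in $\|\cdot\|_2$. A difference quotient with step $\vartheta$ therefore gives

$$\|\partial_uZ^*(t;0)-\Theta_0\|_2\le K\vartheta+\frac2\vartheta\max_{u\in\{0,\vartheta\}}\|X^*(t;u,0)-X_\infty(u,0)\|_2 .\tag{4.5}$$

For $\vartheta=\sqrt\delta$ the right side has expectation $O(\sqrt\delta)$. Differentiating $\bar\phi=0$ in $u$ yields $\gamma=1+\mathbb E\langle\nabla\phi,\partial_uZ^*\rangle$. Hence $\gamma_*\to\gamma_0$. $\square$

## 5. Local equilibrium

From now on $\sigma^2\le C_0n\epsilon$. Put
$$\ell=\ln(1/\epsilon),\qquad \omega=\sqrt\epsilon\,\ell,\qquad t_*=s_*/\epsilon .$$
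Time ranges over $[0,t_*+1/\epsilon]$, so $Y(t)$ is bounded. Until the end of Section 6, we stop the network if $u$ leaves a large fixed interval. The estimates will show that this is unlikely to happen before $\tau$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(\epsilon^N)$ for every $N$. Polynomially many such events may be intersected. For continuous local martingales starting at $0$ we use the inequality
$$\mathbb P(\sup|M|\ge x,\ \langle M\rangle\le y)\le2e^{-x^2/2y}.$$

**Lemma 5.1.** *Each of the following holds w.o.p.*

*(a) For all $t$ and all synchronous $\mu$ in a fixed bounded set, $\|X^*(t;\mu)-X_\infty(\mu)\|_4\le C\delta_0$.*

*(b) For a given tame $G$, all $t$, and all $\mu=(u,Y(t))$ with $u$ in a fixed bounded set, $|G(\mu,Z^*(t;\mu))-\bar G(\mu)|\le\omega$.*

*(c) For all $t\le t_*$, with $\mu^\circ=\mu^\circ(\epsilon t')$,*
$$\Big\|\epsilon\int_0^t\big[H(\mu^\circ,Z^*(t';\mu^\circ))-\bar H(\mu^\circ)\big]dt'\Big\|_4\le\omega .$$

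*Proof.*

**1. Fixed arguments.** By Lemma 4.1, adding a function $k$ to $\dot W$ changes $Z^*(t;\mu)$ by at most $K\sigma\int_{-\infty}^te^{-\kappa(t-t')}|k(t')|\,dt'$ in the Euclidean norm. A Wiener functional with Lipschitz constant $\varsigma$ in Cameron–Martin directions is sub-Gaussian about its mean with parameter $\varsigma^2$ [Bo].

We have $\|\cdot\|_2=n^{-1/2}|\cdot|$ and $\|\cdot\|_4\le n^{-1/4}|\cdot|$. For deterministic $t$ and $\mu$, the parameter is thus $C\sigma^2n^{-1/2}\le C\sqrt\epsilon$ in (a), and $C\sigma^2/n\le C\epsilon$ in (b). The mean in (a) is bounded by Lemma 4.3.

In (c), each coordinate is centered and has parameter $C\epsilon$. By Jensen's inequality, the $j$th moment of the norm is at most $(Cj\epsilon)^{j/2}$ for $j\ge4$. Take $j\asymp\ell^2$ with a small constant.

**2. The random argument in (b).** Replace $Y(t)$ by $Y((t-\ell^2)^+)$, and replace $Z^*$ by the solution started from $0$ at time $t-\ell^2$. The error is $O(\epsilon\ell^2)$ w.o.p. The new parameter is independent of the noise that drives the new solution, so Step 1 applies conditionally.

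**3. All arguments.** The quantities are Lipschitz in $\mu$. To pass from a polynomial grid to all times, we need a modulus of continuity that is uniform in $g$. Write
$$Z^*(t;\mu)=Z^{\rm ou}(t)+\int_0^\infty e^{-t'(\mathcal L+1)}(PF+Z^*)(t-t')\,dt' .$$
Here $Z^{\rm ou}$ is a stationary Ornstein–Uhlenbeck process, independent of $\mu$. Its increments over a time $\theta$ have variance at most $C\theta$ in each cell, so Kolmogorov's criterion applies to it.

The spectral theorem and interpolation give
$$\|e^{-(t'+\theta)(\mathcal L+1)}-e^{-t'(\mathcal L+1)}\|_{4\to4}\le Ce^{-t'/2}(\theta/t')^{1/4}.$$
Also, $\|PF+Z^*\|_4\le C(1+\|Z^*(\cdot\,;0)\|_4)$ for bounded $\mu$, and the right side has bounded moments. By the Cauchy–Schwarz and Markov inequalities, w.o.p. $Z^*(\cdot\,;\mu)$ is $\frac14$-Hölder in $\|\cdot\|_4$ on unit intervals, with constant $\epsilon^{-1}$, for all bounded $\mu$ at once. $\square$

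By (a) and Lemma 4.1, $\|Z(t)\|_4\le C$ along the network trajectory. For regular $G$, Itô's formula then gives

$$(G-\bar G(\mu))\,dt=-d\phi_G+\partial_u\phi_G\,du+dM_G+O(\epsilon)\,dt.\tag{5.1}$$

The local martingale $M_G$ is orthogonal to $B$, and
$$d\langle M_G\rangle=n^{-1}\|\Sigma^{\mathsf T}\nabla\phi_G\|_2^2\,dt\le C\epsilon\,dt.$$

The next lemma gives stability when most cells, but not all, are near rest.

**Lemma 5.2.** *Let $\mathcal A$ be admissible, and suppose that one of the following holds on an interval starting at $t_0$.*

*(a) $\dot E=(\mathcal A-\mathcal L)E+R$, where $\epsilon t\le s_0-r_1/2$ and $\|\mathcal A-A(\epsilon t)\|_2\le\vartheta$.*

*(b) $\dot E=(P\mathcal A-\mathcal L)E-\langle e,\mathcal AE\rangle\Theta+R$, where $E,\Theta,R$ lie in the range of $P$ and $\|\mathcal A-A\|_2+\|\Theta-\Theta_0\|_2\le\vartheta$.*

*If $\vartheta$ and $\epsilon$ are small, then*
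$$\|E(t)\|_2\le Ce^{-c(t-t_0)}\|E(t_0)\|_2+C\int_{t_0}^te^{-c(t-t')}\|R\|_2\,dt' .$$
*In case (b), the constants and the bound on $\vartheta$ depend only on the cell.*

*Proof.* We split $E=\mathbf 1\otimes\alpha+E_1$, with $E_1$ in the range of $P$, $\alpha^v=\langle e,E\rangle$ and $\alpha^w(t_0)=0$.

In case (a), define $\alpha^w$ by $\dot\alpha^w=(A(\epsilon t)\alpha)^w$. Then
$$\dot\alpha=A(\epsilon t)\alpha+O(\vartheta|\alpha|+\|E_1\|_2+\|R\|_2).$$
A slowly varying compact family of Hurwitz matrices generates an exponentially stable system.

In case (b), $\alpha^v=0$. Define $\alpha^w$ by $\dot\alpha^w=A_{ww}\alpha^w-\langle e,\mathcal AE\rangle w'$. Then
$$\dot\alpha^w=(A_{ww}-w'A_{vw})\alpha^w+O(\vartheta|\alpha|+\|E_1\|_2).$$
This matrix represents $A$ on $\mathbb R^d/\ker A$, so it is Hurwitz.

In both cases, $E_1$ solves the equation of Lemma 4.1 with forcing $O(\vartheta|\alpha|+\vartheta\|E_1\|_2+\|R\|_2)$. Hence $(|\alpha|,\|E_1\|_2)$ is dominated by a solution of a cooperative linear system with forcing $C\|R\|_2$ and matrix
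$$\begin{pmatrix}-c+C\vartheta&C\\ C\vartheta&-c+C\vartheta\end{pmatrix}.$$
This matrix is Hurwitz for small $\vartheta$. $\square$

Let $d\zeta=-\zeta\,dt+\sigma_1n^{-1/2}dB$ with $\zeta(0)=0$. Then $|\zeta|\le\omega$ w.o.p., and $u-\zeta$ is differentiable with derivative $I+\zeta$. We measure the departure from local equilibrium by
$$V(t)=Z(t)-Z^*(t;u(t)-\zeta(t),Y(t)).$$
By Lemma 5.1(b), for each tame $G$,

$$|G(\mu,Z)-\bar G(\mu)|\le C(\omega+\|V\|_2).\tag{5.2}$$

Differentiating $V$ gives the equation of Lemma 5.2(b), with $\Theta=\partial_uZ^*$ and $\|R\|_2\le K|\bar I(\mu)|+C\omega$. By Lemma 5.1(a) and (4.5), we may take
$$\vartheta=K(\|\mu\|_4+\|V\|_2)+C\sqrt{\delta_0}.$$

Suppose that $\|V(t_1)\|_2\le C\omega$ at some time $t_1$, and that $\|\mu\|_4$ stays below a small constant, depending only on the cell, on $[t_1,t]$. A continuity argument then gives

$$\|V(t)\|_2+|I|+|\phi|\le C\omega+K\sup_{[t_1,t]}|\bar I(\mu)| .\tag{5.3}$$

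## 6. The passage through the fold

We now prove Theorem 3.1(ii). The onset is decided by changes of order $\epsilon^{2/3}$ in $\bar I$, whereas each $y_i$ may fluctuate by the larger amount $\sqrt\epsilon$. Steps 2 and 3 show that these fluctuations cancel in the relevant direction.

Set
$$t_1=t_*-r_1/\epsilon,\qquad t_2=t_*-\epsilon^{-1/3}\ell^6,$$
$$\xi=u-u^\circ(\epsilon t),\qquad \Delta=Y-Y^\circ(\epsilon t).$$
We write $\lambda=\lambda(\epsilon t)$. On $[0,t_2]$,

$$\lambda\ge c\epsilon^{1/3}\ell^3,\qquad \epsilon\int\frac{dt}\lambda\le C,\qquad \epsilon\int\frac{dt}{\lambda^2}\le C\ell .\tag{6.1}$$

All estimates in Steps 1–4 hold w.o.p.

**1. Away from the fold.** Let $X^\circ(t)=X^*(t;\mu^\circ(\epsilon t))$. The difference $P(X-X^\circ)$ solves the equation of Lemma 4.1 with forcing $O(|\xi|+\|\Delta\|_4+\epsilon/\lambda)$. Insert the resulting bound into the equation for $\Delta$. Lemma 5.1(c) and Gronwall's inequality give

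$$\|\Delta(t)\|_4\le C\omega+C\epsilon\int_0^t|\xi|\,dt',\qquad t\le t_2.\tag{6.2}$$

On $[0,t_1]$, the function $E=X-X^\circ-\zeta e$ solves the equation of Lemma 5.2(a). Here $\|E(0)\|_2\le C\delta_0$. Since $\bar I(\mu^\circ)=0$, Lemma 5.1(b) gives $\|R\|_2\le C(\omega+\|\Delta\|_4)$. The smallness condition holds as long as $\|E\|_2+\|\Delta\|_4$ is small. Combining the lemma with (6.2), we obtain by continuity

$$\|\Delta\|_4\le C\omega,\qquad |\xi|+\|V\|_2\le C(\omega+\delta_0e^{-ct}),\qquad t\le t_1.\tag{6.3}$$

**2. Cancellation among the slow variables.** Let $\hat t$ be the first time after $t_1$ at which $|\xi|=\omega\ell/\sqrt\lambda$, or $t_2$ if that is earlier. By (6.2), $\|\Delta\|_4\le C\omega\ell$ on $[0,\hat t]$. Put $\chi=D_Y\bar I(\mu^\circ)[\Delta]$. Then

$$\bar I(\mu)=-\lambda\xi+\chi+O(\epsilon\ell^4/\lambda+e^{-ct}).\tag{6.4}$$

In particular, $|\bar I|\le C\omega\ell$ on $[t_1,\hat t]$. By (5.2), (5.3) and (6.3), on $[0,\hat t]$ and for tame $G$,

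$$|I|+|\phi|\le C(\omega\ell+e^{-ct}),\qquad |G(\mu,Z)-\bar G(\mu^\circ)|\le C\Big(\frac{\omega\ell}{\sqrt\lambda}+e^{-ct}\Big).\tag{6.5}$$

Let $N(t)=\epsilon\int_0^t(H-\bar H(\mu))\,dt'$. We claim that for each deterministic $k$ with $\|k\|_4\le C$,

$$\sup_{t\le\hat t}|\langle k,N(t)\rangle|\le C\epsilon\ell^4 .\tag{6.6}$$

Integrate (5.1) with $G=\langle k,H\rangle$. The function $j=\overline{\partial_u\phi_G}(\mu^\circ)$ has bounded variation, so $\int j\,du=O(1)$ by integration by parts. By (6.5) and (6.1),
$$\int|\partial_u\phi_G-j|\,|I|\,dt\le C\ell^4 .$$
The martingale terms have bounded quadratic variation and are therefore $O(\ell)$. The remaining terms are $O(1)$. Multiplying by $\epsilon$ proves (6.6).

Let $\Psi(s,s')$ be the propagator of $\mathcal B(s)=D_Y\bar H(\mu^\circ(s))$. It is bounded in $\|\cdot\|_p$ for $\frac43\le p\le4$. Variation of constants gives
$$\Delta(t)=N(t)+\epsilon\int_0^t\Psi(\epsilon t,\epsilon t')\big[\mathcal BN+\xi\,\partial_u\bar H(\mu^\circ)+R\big]dt',$$
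where $\|R\|_2\le C(\epsilon\ell^4/\lambda+e^{-ct'})$.

Test this identity against a vector $k(s)$ equal to $\nabla_Y\bar I(\mu^\circ(s))$, $\nabla_Y\bar I(\mu_*)$ or $\mathbf 1$. The vectors $k(s)$ and $\mathcal B(s')^{\mathsf T}\Psi(s,s')^{\mathsf T}k(s)$ are bounded in $\|\cdot\|_4$ and $\frac12$-Hölder in $\|\cdot\|_{4/3}$. Since $\|N\|_4\le C$, applying (6.6) on a grid of mesh $\epsilon^2$ gives it for all these vectors at once.

The coefficient of $\xi$ has bounded variation in $t'$. With $\Xi(t)=\epsilon\int_0^t\xi\,dt'$, integration by parts therefore gives

$$|\langle k(\epsilon t),\Delta(t)\rangle|\le C\epsilon\ell^4+C\sup_{[0,t]}|\Xi| .\tag{6.7}$$

**3. The approach to the fold.** Put $q=\gamma(\mu^\circ)\xi+\phi$. By (4.1) and (5.1),
$$dq=\big[\bar I(\mu)+(\gamma(\mu^\circ)+\partial_u\phi-1)I+O(\epsilon/\lambda)\big]dt+dM,$$
where $d\langle M\rangle\le C\epsilon\,dt$. By the definition of $\gamma$, both factors in the second term are controlled by (6.5). Hence

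$$dq=\big[-\lambda\xi+\chi+O(\epsilon\ell^4/\lambda+e^{-ct})\big]dt+dM.\tag{6.8}$$

Multiply by $\epsilon/\lambda$ and integrate. We have
$$|q|\le C(\omega\ell/\sqrt\lambda+e^{-ct}),\qquad |d\lambda/ds|\le C/\lambda,\qquad \omega\ell\lambda^{-3/2}\le C.$$
Integration by parts thus gives $\epsilon\int\lambda^{-1}dq=O(\epsilon)$. By (6.1), $\epsilon\int\lambda^{-1}dM=O(\epsilon\ell^2)$. Therefore
$$|\Xi(t)|\le C\epsilon\ell^5+\epsilon\int_0^t\frac{|\chi|}\lambda\,dt' .$$
Together with (6.7) and Gronwall's inequality, this yields

$$|\langle k(\epsilon t),\Delta(t)\rangle|\le C\epsilon\ell^5,\qquad t\le\hat t,\tag{6.9}$$

for all three choices of $k$. In particular, $|\chi|\le C\epsilon\ell^5$.

We now show that $\hat t=t_2$. On $[t_1,\hat t]$ we have $\lambda\le K\sqrt{r_1}\le1$ and $\gamma(\mu^\circ)\ge\gamma_0/2$. By (6.4), (6.9) and (5.3),
$$|\phi|\le C\omega+Kr_1^{1/4}\omega\ell .$$
Equation (6.8) becomes
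$$dq=-\frac\lambda{\gamma(\mu^\circ)}(q-\phi)\,dt+O(\epsilon\ell^5/\lambda)\,dt+dM .$$
Solve it by variation of constants, using $\lambda(s')\ge c\lambda(s)$ for $s'\le s$. At a fixed time, the stochastic convolution, stopped at $\hat t$, has quadratic variation at most $C\epsilon/\lambda$. It is therefore $O(\omega/\sqrt\lambda)$ at all integer times. The same bound holds in between, since $M$ oscillates by at most $\omega$ on unit intervals. Consequently,
$$|\xi|\le K\sup|\phi|+\frac{C\epsilon\ell^5}{\lambda^2}+\frac{C\omega}{\sqrt\lambda}\le\big(Kr_1^{1/4}+o(1)\big)\frac{\omega\ell}{\sqrt\lambda}.$$
Fix $r_1$ so that $Kr_1^{1/4}<\frac12$. Then $\hat t=t_2$. For small $\delta_0$, it also follows that $u<r$ on $[0,t_2]$.

**4. The scalar equation.** Put
$$z=u-u_*,\qquad Q=\gamma_*z+\phi,\qquad \bar z(t)=\max\Big\{\epsilon^{1/3}\ell^5,\ \max_{[t_2,t]}|z|\Big\}.$$
By Lemma 4.4 and Step 3, $-z(t_2)\asymp\epsilon^{1/3}\ell^3$. Consider times $t_2\le t\le t_*+\epsilon^{-1/3}\ell$ with $\bar z\le2r$. For these times $\|Y-Y_*\|_4\le C\omega\ell$, so $|\bar I|\le Kz^2+C\omega\ell$. By (5.3),

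$$\|V\|_2+|I|+|Q-\gamma_*z|\le K\bar z^2+C\omega\ell .\tag{6.10}$$

By (5.2), each tame $G$ equals $\bar G(\mu_*)+O(\bar z)$. Apply this to $\langle k,H\rangle$, and use (6.9) at $t_2$. For $k=\nabla_Y\bar I(\mu_*)$ and $k=\mathbf 1$ we get

$$\langle k,Y-Y_*\rangle=\epsilon(t-t_*)\langle k,\bar H(\mu_*)\rangle+O(\epsilon^{2/3}\ell^6\bar z).\tag{6.11}$$

Repeat the computation of $dq$ with $\mu_*$ in place of $\mu^\circ$, and expand $\bar I$ at $\mu_*$. This gives

$$dQ=\big[a_*z^2+b_*\epsilon(t-t_*)+\mathcal E\big]dt+dM,\qquad|\mathcal E|\le K\bar z^3+C\omega\ell\bar z,\tag{6.12}$$

with
$$n\,\frac{d\langle M\rangle}{dt}=\sigma_1^2(\gamma_*+\partial_u\phi)^2+\Gamma=S_*+O(\sigma^2\bar z).$$

Rescale by $x=(t-t_*)/T$ and $\rho=a_*TQ/\gamma_*^2$. Let $x_2$ correspond to $t_2$, so that $-x_2\asymp\ell^6$ and $-\rho(x_2)\asymp\ell^3$. As long as $|\rho|\le\ell^4$, (6.10) forces $\bar z=\epsilon^{1/3}\ell^5$. By (3.2), the rescaled martingale $m$ and the process $\rho$ then satisfy

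$$d\rho=\big(\rho^2+x+O(\epsilon^{1/7})\big)dx+dm,\qquad d\langle m\rangle=\Big(\frac4\beta+O(\epsilon^{1/7})\Big)dx.\tag{6.13}$$

**5. Comparison with the Riccati diffusion.** Represent $m$ as a standard Brownian motion evaluated at time $\langle m\rangle$. Let $\hat m$ be the same Brownian motion at time $4(x-x_2)/\beta$. By the Brownian modulus of continuity, with probability tending to one, $|m-\hat m|\le\epsilon^{1/15}$ as long as (6.13) holds. Let
$$d\hat\rho=(\hat\rho^2+x)\,dx+d\hat m,\qquad\hat\rho(x_2)=-\infty,$$
and let $\hat x$ be the time at which $\hat\rho$ explodes to $+\infty$.

Substitute $\hat\rho=-\psi'/\psi$. By Sturm oscillation theory (cf. [RRV, Lemma 3.2]), $\hat x>x$ exactly when the Dirichlet operator on $[x_2,x]$ with potential $-x'-\hat m'(x')$ is positive. Reflecting the interval about $x$ gives
$$\mathbb P(\hat x>x)=\mathbb P\big(\Lambda_{x-x_2}(\beta)>x\big),$$
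where $\Lambda_l(\beta)$ is the lowest Dirichlet eigenvalue of (3.1) on $[0,l]$.

By [RRV, Lemma 3.3], $\Lambda_l\to\Lambda$ almost surely as $l\to\infty$. By the variational principle, these eigenvalues are concave functions of the noise amplitude on the whole real line. The convergence is therefore locally uniform in the amplitude. Hence

$$\hat x\Longrightarrow\Lambda(\beta_\infty).\tag{6.14}$$

Fix a large $l$. Outside an event whose probability is small for large $l$, the oscillation of $\hat m$ on $[x-1,x]$ is at most $|x|^{1/4}$ for all $x\le-l$. Choose a constant $c_1\le\frac14$ with $\rho(x_2)\le-2c_1\sqrt{|x_2|}$. We claim that

$$\rho,\hat\rho\le-c_1\sqrt{|x|}\qquad\text{on }[x_2,-l].\tag{6.15}$$

Between the curves $-2c_1\sqrt{|x|}$ and $-c_1\sqrt{|x|}$, both drifts are at most $-|x|/2$. A crossing of this band during $[x',x]$ requires a rise of at least $c_1\sqrt{|x'|}$. But the rise is at most
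$$-\tfrac14(x-x')|x'|+2(x-x'+1)|x'|^{1/4},$$
which is smaller for large $l$. This proves (6.15).

Below $-\ell^4/8$, each drift is at least half the square of the process. With probability tending to one, the noise oscillates by at most $\ell^2$ per unit time. So $\rho$ stays above $-\ell^4/2$, and so does $\hat\rho$ after $x_2+1$.

The difference $D=(\rho-m)-(\hat\rho-\hat m)$ satisfies
$$D'=(\rho+\hat\rho)D+O(\ell^4\epsilon^{1/15}),\qquad |D(x_2+1)|\le\ell^4 .$$
By (6.15), the initial value is damped by a factor $e^{-c\ell^9}$ by time $-l$. Thus for each fixed level $\rho_1>1$, we have $\rho-\hat\rho\to0$ uniformly on $[-l,l]$ until one of them exceeds $\rho_1+2$. In particular, on $\{\hat x\le l\}$, the time $x_1$ at which $\rho$ reaches $\rho_1$ lies between the times at which $\hat\rho$ reaches $\rho_1-1$ and $\rho_1+1$.

**6. The jump.** Suppose that $|x_1|\le l$ and that $\rho_1^2$ is much larger than $l$. Let $Q_0\asymp\rho_1\epsilon^{1/3}$ be the value of $Q$ at $x_1$, and put $Q_j=2^jQ_0$.

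Consider the times after $Q$ first reaches $Q_j$, as long as $Q_j/2\le Q\le2Q_j$ and $u\le r$. By (6.10),
$$\bar z\le\max\{\epsilon^{1/3}\ell^5,KQ_j\},\qquad z\ge Q_j/K,\qquad Q_j\le Kr .$$
For small $r$, the drift in (6.12) is then at least $cQ_j^2$. So within time $2/(cQ_j)$, either $Q$ reaches $Q_{j+1}$ or $u$ reaches $r$, unless $M$ moves by $Q_j/2$. The last event has probability at most $C\epsilon Q_j^{-3}\le C8^{-j}\rho_1^{-3}$.

Summing over $j$, we obtain
$$0\le\frac{\tau-t_*}T-x_1\le\frac C{\rho_1}$$
outside an event of probability $C\rho_1^{-3}+o(1)$. The same doubling argument shows that $\hat\rho$ explodes within time $C/\rho_1$ of reaching $\rho_1-1$, with the same exceptional probability.

Let $\epsilon\to0$, then $\rho_1\to\infty$, then $l\to\infty$. It follows that $(\tau-t_*)/T-\hat x\to0$ in probability, and (6.14) gives the limit law.

Finally, apply (6.11) with $k=\mathbf 1$ at $x_1$. Between $x_1$ and the onset, $\bar y$ changes by at most $C\epsilon^{2/3}/\rho_1$. This proves the statement about $\bar y(\tau)$. $\square$

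## 7. Networks on lattices

We prove Theorem 3.3 by the free energy method, which goes back to Holley [Ho]. In this section $K$ depends on $\Phi$, $y_0(0)$ and $m$, while $C$ may also depend on $g$ and $\sigma=\sigma_1$.

On bounded time intervals, freezing $y$ changes $u$ by $O(\epsilon)$, uniformly in $n$. So we may consider the frozen system. Let $\Phi_0$ be $\Phi(v)-y_0(0)v$ minus its minimum. Then $\Phi_0(v)\asymp(v-v_+)^2$. The frozen system is reversible with respect to
$$\pi\propto\exp\Big\{-\frac2{\sigma^2}\Big(\sum_i\Phi_0(v_i)+\frac g2\sum_{i\sim j}(v_i-v_j)^2\Big)\Big\}.$$
Its law $P_t$ at time $t$ is translation invariant.

**1. Conditional equilibria.** Let $\mathcal C$ be a cube of side $l$. Let $\pi_{\mathcal C}$ be the conditional law of the voltages in $\mathcal C$ given the others. By Jensen's inequality,
$$\sigma^{-2}\pi_{\mathcal C}\Big(\sum_{\mathcal C}\Phi_0\Big)\le\ln\pi_{\mathcal C}\Big(\exp\Big\{\sigma^{-2}\sum_{\mathcal C}\Phi_0\Big\}\Big).$$
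The expectation on the right is a ratio of two integrals. Dropping the coupling bounds the numerator by $(K\sigma)^{|\mathcal C|}$. The denominator is at least
$$\Big(\frac{\sigma}{K\sqrt{1+g}}\Big)^{|\mathcal C|}\exp\Big\{-\frac{Kg}{\sigma^2}\sum_{\partial\mathcal C}(v_j-v_+)^2\Big\},$$
where $\partial\mathcal C$ is the outer boundary. Hence

$$\pi_{\mathcal C}\Big(\sum_{\mathcal C}(v_i-v_+)^2\Big)\le K\sigma^2\ln(2+g)\,|\mathcal C|+Kg\sum_{\partial\mathcal C}(v_j-v_+)^2.\tag{7.1}$$

**2. Entropy dissipation.** The same estimate on the whole torus gives $W_2(P_0,\pi)^2\le Cn$, where $W_2$ is the quadratic Wasserstein distance. The Hessian of the potential is bounded below uniformly in $n$. Under such a bound, $\operatorname{Ent}(P_1|\pi)\le CW_2(P_0,\pi)^2$ [BGL1].

Entropy decreases at the rate $\sigma^2/2$ times the Fisher information. So at some $t\in[1,t_0]$, the Fisher information of $P_t$ relative to $\pi$ is at most $Cn/(t_0-1)$. By translation invariance, the coordinates in $\mathcal C$ contribute at most $C|\mathcal C|/(t_0-1)$.

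**3. Conclusion.** The measure $\pi_{\mathcal C}$ is a bounded perturbation of a uniformly log-concave measure. It therefore satisfies the logarithmic Sobolev and Talagrand inequalities, with constants independent of the boundary values [BGL2]. Thus the mean squared $W_2$-distance between the conditional law of $P_t$ on $\mathcal C$ and $\pi_{\mathcal C}$ is at most $C_l/(t_0-1)$.

By (7.1), the number $\varrho=\mathbb E(v_i(t)-v_+)^2$ satisfies
$$\varrho\le K\sigma^2\ln(2+g)+\frac{Kg}l\,\varrho+\frac{C_l}{t_0-1}.$$
Choose $\sigma$ small, then $l$ large, then $t_0$ large. This gives $\mathbb Eu(t)\ge(r+v_+)/2$.

By Gronwall's inequality, $u(t)$ is a Lipschitz functional of the noise with constant $C(t_0)n^{-1/2}$. Its variance is therefore $O(1/n)$, and $\mathbb P(\tau\le t_0)\to1$. $\square$

## 8. Discussion

Under the assumptions of Theorem 3.1, the hypothesis of [SRK] is correct at the end of the silent phase: the network acts as one cell whose noise variance is divided by $n$. This holds on sparse graphs and with partial coupling, although each cell keeps fluctuating by an amount of order one. The effective cell differs from the original one, because those fluctuations shift its parameters.

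The three network parameters studied in [MZ1] enter separately. The algebraic connectivity guarantees that the effective cell exists. The total effective resistance gives the leading displacement of its fold by voltage noise. The number of cells sets the shape of the onset distribution, through $\beta\propto n\epsilon$.

Our results do not cover the active phase, and hence they do not give the law of the number of spikes in a burst. They also exclude large gating noise and Markov channel noise. Finally, they leave open the regime $n\epsilon\ll\sigma^2$. The Gumbel limit of $TW_\beta$ as $\beta\to0$ [AD] suggests what to expect there.
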